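# Values and gaps of the thresholds of elementary absorbing sets in column-weight-three LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of an absorbing set is the largest channel log-likelihood ratio at which the set can trap a saturated Min-Sum decoder, assuming that the rest of the graph has converged. Thresholds are known to be rational. We determine which values occur for elementary absorbing sets with variable nodes of degree three. Every rational number in $[-1,1]$ occurs, with arbitrarily large girth. However, the thresholds of sets with at most $a$ variable nodes approach a fixed rational $\tau_0\in(-1,1)$ at very different speeds from its two sides. Write $(1-\tau_0)/2=p/q$ in lowest terms. The next larger threshold is at distance $\Theta(a^{-(q-\lfloor p/2\rfloor)})$. The next smaller one is at distance $\Theta(2^{-a/m})$, where $m=\lceil q/(q-p)\rceil$, when the girth is unconstrained. In particular, deactivating all such sets with negative threshold by two saturation levels takes uniformly quantized messages of $a/2+O(1)$ bits.

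## I. Introduction

Error floors of Low Density Parity Check (LDPC) codes are attributed to small subgraphs of the Tanner graph, known as trapping sets [1] or Absorbing Sets (ASs) [2]. Without saturation, the messages inside an AS are well described by a linear system [3]. Practical decoders do saturate, and this affects both the stability of density evolution [4] and the error floor [5].

In [6], Tomasoni, Bellini and Ferrari study saturated Min-Sum (MS) decoding inside an elementary AS with Variable Nodes (VNs) of degree three. They assign to the AS a *threshold* $\tau$, and show that the messages converge to the correct values whenever all channel Log Likelihood Ratios (LLRs) exceed $\tau$. Hence an AS with $\tau<0$ is deactivated by clipping the channel LLRs at a magnitude smaller than $|\tau|$. They also prove that $\tau$ is a rational number in $[-1,1]$, and report values such as $-1/2$, $-1/3$ and $-1/9$.

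In [7] a faster evaluation of $\tau$ is given and extended to scaled MS decoding. In [8] the model is carried over to generalized LDPC codes. These works start from a given AS. To our knowledge, the set of all thresholds has not been studied.

In this paper we ask which numbers are thresholds, and how close to a given number the threshold of an AS of size $a$ can be without being equal to it. At zero, the second question decides the word length required by the method of [6].

We show that all rationals in $[-1,1]$ occur, and we find the order of the gaps on both sides of each of them. Around an interior rational, the gap above is polynomial in $a$ and the gap below is exponential. For instance, 42 VNs suffice for a threshold in $(-10^{-6},0)$, whereas a threshold in $(0,10^{-6})$ needs more than 700.

The asymmetry has a structural cause. At the worst equilibrium, the wrong VNs that carry unsaturated messages split into trees, each with a single a posteriori LLR. A tree influences only trees with a smaller LLR. Just above a rational, every such step must cross one of finitely many levels, so the depth of the computation is bounded. Just below it, arbitrarily many steps fit within one level.

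We borrow the monotonicity arguments of [6], and Liouville's observation that distinct fractions with small denominators are far apart. The lifts in Section III are standard, and the algorithm in Section VIII adapts the cycle acceleration of [9], [10].

Section II gives the model and the main statement. Sections III and IV describe the worst equilibrium, and Section V derives lower bounds on the gaps. Section VI realizes every rational number. Section VII builds ASs that attain the bounds. Section VIII treats word length and exact computation, and Section IX concludes.

## II. System model and definitions

Throughout, ASs are elementary and VNs have degree three. We draw each VN as a vertex with three half-edges. A satisfied check node joins two half-edges into an edge. An unsatisfied check node leaves a half-edge unpaired, and we call it a *source*.

**Definition II.1.** A *network* is a finite connected multigraph in which every vertex has three half-edges, at most one of them a source and the others paired into edges. Loops are allowed.

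Networks without loops are exactly the connected ASs. Parallel edges are 4-cycles of the Tanner graph, and are allowed unless stated otherwise. Loops are only a convenience, and will be removed.

Each edge carries one message in each direction. The *inputs* of a message leaving a vertex $v$ are the values $x',x''$ that arrive at the other two half-edges of $v$. In the model of [6], a source always delivers $+1$, and the update is

$$x=\max\bigl(-1,\min(1,\;x'+x''+\lambda_v)\bigr), \tag{1}$$

where $\lambda_v$ is the channel LLR. A fixed point of (1) is an *equilibrium*. It is *bad* if some message differs from $+1$.

**Definition II.2** ([6]). The *threshold* $\tau$ is the maximum of $\min_v\lambda_v$ over all channel vectors that admit a bad equilibrium.

By [6, Sec. III], $-1\le\tau\le1$. Cycles have $\tau=-1$, and networks without sources have $\tau=1$. The threshold of a disconnected AS is the largest threshold of its components, so connected ASs are enough.

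**Problem II.1.** Let $\mathcal T_a$ be the set of thresholds of ASs with at most $a$ VNs. Determine $\bigcup_a\mathcal T_a$. For a fixed rational $\tau_0$ and $a\to\infty$, determine the order of the gaps

$$\Delta_a^+(\tau_0)=\min_{\tau\in\mathcal T_a,\ \tau>\tau_0}(\tau-\tau_0),\qquad \Delta_a^-(\tau_0)=\min_{\tau\in\mathcal T_a,\ \tau<\tau_0}(\tau_0-\tau).$$

We write $s_0=(1-\tau_0)/2=p/q$ in lowest terms, and set

$$\ell_0=\lfloor p/2\rfloor,\qquad D=q-\ell_0,\qquad m=\left\lceil \frac{1}{1-s_0}\right\rceil\quad(\text{for }s_0<1).$$

Implied constants may depend on $\tau_0$.

**Theorem II.1.**

1. $\bigcup_a\mathcal T_a=\mathbb Q\cap[-1,1]$.
2. If $-1\le\tau_0<1$, then $\Delta_a^+(\tau_0)=\Theta(a^{-D})$.
3. If $-1<\tau_0<1$, then $\Delta_a^-(\tau_0)=\Theta(2^{-a/m})$.
4. $\Delta_a^-(1)=2/(\log_2a+O(1))$.
5. The largest denominator in $\mathcal T_a$ is $\Theta(2^{a/2})$.

Under any fixed lower bound on the girth, parts 1, 2 and 4 still hold, with constants depending on that bound. Parts 3 and 5 then hold in the weaker forms $2^{-\Theta(a)}$ and $2^{\Theta(a)}$.

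The proof occupies Sections III–VII. Some instances follow.

| $\tau_0$ | $p/q$ | Order of the gap below | Order of the gap above |
|---|---|---|---|
| $-1/2$ | $3/4$ | $2^{-a/4}$ | $a^{-3}$ |
| $-1/3$ | $2/3$ | $2^{-a/3}$ | $a^{-2}$ |
| $-1/9$ | $5/9$ | $2^{-a/3}$ | $a^{-7}$ |
| $0$ | $1/2$ | $2^{-a/2}$ | $a^{-2}$ |
| $1/3$ | $1/3$ | $2^{-a/2}$ | $a^{-3}$ |

## III. Least equilibria and preliminary properties

Give all VNs the same LLR $\lambda\in[-1,1]$, and substitute $d=(1+x)/2$ and $s=(1-\lambda)/2$. Messages now lie in $[0,1]$, sources deliver $1$, and (1) becomes $\mathbf d\mapsto\Phi_s(\mathbf d)$, with entries

$$[\,d'+d''-s\,],\qquad [z]=\max(0,\min(1,z)). \tag{2}$$

We call $d'+d''-s$ the *argument* of the message. A message is *unsaturated* if it lies in $(0,1)$. A *message cycle* is a cyclic sequence of distinct messages, each an input of the next.

**Definition III.1.** A *barrier* at $s$ is a vector $\mathbf d$ with entries in $[0,1]$ such that $\Phi_s(\mathbf d)\le\mathbf d$. The network is *locked* at $s$ if it has a barrier different from $\mathbf 1$.

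The map $\Phi_s$ is continuous and monotone. Its iterates from $\mathbf 0$ therefore increase to an equilibrium $\mathbf d^s$ that lies below every barrier. Thus the network is locked iff $\mathbf d^s\ne\mathbf 1$. A barrier at $s$ remains a barrier at any larger $s$, and $\mathbf 0$ is a barrier at $s=1$.

**Theorem III.1.** The unsaturated messages of $\mathbf d^s$ contain no message cycle. If $\mathbf d^s\neq\mathbf 1$, some message is $0$. The network is locked exactly on an interval $[s^*,1]$, and $\tau=1-2s^*$.

*Proof.* Suppose there is an unsaturated message cycle, and lower its messages by a small $\delta>0$. Each of their arguments decreases by at least $\delta$, and no argument increases. We obtain a barrier below $\mathbf d^s$ and different from it, which is impossible.

Since $2-s\ge1$, a message smaller than $1$ has an input smaller than $1$. If such messages exist, they contain a message cycle. One message of this cycle is saturated, hence equal to $0$.

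By compactness, the set of $s$ that admit an equilibrium with a zero entry is closed. This gives the interval. Finally, a bad equilibrium of (1) with all $\lambda_v\ge\lambda$ is a barrier at $s=(1-\lambda)/2$. Constant channel vectors therefore suffice in Definition II.2. ∎

Note that *larger* thresholds correspond to *smaller* values of $s^*$.

**Theorem III.2.** For every $g$ there is a constant $c_g$ with the following property. Every network with $a$ vertices has the same threshold as some AS with at most $c_ga$ VNs and no cycle of length at most $g$.

*Proof.* Each edge meets at most four others, so the edges have a proper coloring with five colors. Orient them arbitrarily. Free groups are residually finite. Hence there is a finite group $\Gamma$ with generators $\gamma_1,\dots,\gamma_5$ in which no nonempty reduced word of length at most $g$ is trivial.

Take vertices $(v,\gamma)$ with $\gamma\in\Gamma$. For each edge from $u$ to $v$ of color $i$, join $(u,\gamma)$ to $(v,\gamma\gamma_i)$. A cycle of this lift spells a reduced word that is trivial in $\Gamma$, so it is longer than $g$. On each component, the iterates of $\Phi_s$ from $\mathbf 0$ are copies of those of the original network. Hence $s^*$ is unchanged. ∎

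## IV. Clusters

In this Section, $s$ is **irrational**, $s^*<s<1$, and the messages are those of $\mathbf d^s$.

### A. Levels and slopes

Saturated messages are integers, and the others depend on each other acyclically. Every message is thus uniquely of the form $\nu-ks$, with integers $\nu$ and $k\ge0$. We call $k$ the *slope* of such a number. Every argument has positive slope, and so is irrational.

If $d_1,d_2,d_3$ arrive at $v$, the *level* of $v$ is

$$\Lambda(v)=d_1+d_2+d_3-s .$$

The half-edge that receives $d_i$ emits $[\Lambda(v)-d_i]$. The a posteriori LLR of $v$ is $2(\Lambda(v)-1)$, so $W=\{v:\Lambda(v)<1\}$ is the set of wrong VNs. It is not empty, because it contains every vertex that emits a zero message.

**Definition IV.1.** Keep the vertices with level in $(0,1)$, and the edges whose ends have equal levels. A *cluster* is a component $X$ of the resulting graph. It has $|X|$ vertices and level $\Lambda(X)$, whose slope we denote by $K(X)$.

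The remaining half-edges of $X$ are of two kinds. *Inlets* are sources or lead to higher levels. *Outlets* lead to lower levels. We denote their numbers by $j_X$ and $h_X$. We write $Y\to X$ for each edge from an outlet of a cluster $Y$ to an inlet of $X$.

**Theorem IV.1.** Every message that enters $W$ from outside equals $1$. Every cluster $X$ is a tree, so $j_X+h_X=|X|+2$. The two messages on each of its edges sum to $\Lambda(X)$. Each outlet receives $0$ and emits $\Lambda(X)$. Each inlet receives $1$, or receives $\Lambda(Y)$ along an edge $Y\to X$. If $F_1,\dots,F_{j_X}$ are these values, then

$$\Lambda(X)=\sum_iF_i-|X|s,\qquad K(X)=|X|+\sum_{Y\to X}K(Y). \tag{3}$$

*Proof.* Consider an edge $uv$ with $v\in W$. Let $x$ be the message from $u$ to $v$, and $y$ the opposite one. Then $x=[\Lambda(u)-y]$ and $y=[\Lambda(v)-x]$.

Suppose $\Lambda(u)>\Lambda(v)$. If $y>0$, then $x+y=\Lambda(v)<1$, and so $x=[x+\Lambda(u)-\Lambda(v)]>x$. This is absurd. Hence $y=0$ and $x=[\Lambda(u)]$, which proves the claims on $W$, inlets and outlets.

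Suppose both levels equal $\Lambda\in(0,1)$. Then $x,y\le\Lambda$, so no clipping occurs and $x+y=\Lambda$. Both messages equal their irrational arguments, so both are unsaturated. By Theorem III.1, a cluster has no cycle or loop.

Summing the levels over $X$ gives $|X|\Lambda(X)=(|X|-1)\Lambda(X)+\sum_iF_i-|X|s$. This is the first identity. The second follows by comparing slopes. ∎

Let $K^*$ be the largest $K(X)$, or $0$ if there are no clusters.

**Theorem IV.2.** The interval $[s^*,s)$ contains a fraction with denominator at most $2K^*+1$.

*Proof.* A value arriving at a vertex of $W$ is $0$, or $1$, or is emitted by a cluster. Its slope is at most $K^*$. The arguments of the messages emitted by vertices of $W$ thus have slopes between $1$ and $2K^*+1$.

Let $s'\ge0$ be the largest fraction below $s$ with denominator at most $2K^*+1$. Replace each message $\nu-ks$ emitted by a vertex of $W$ with $\nu-ks'$. Set all other messages to $1$, which does not alter those entering $W$.

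None of the above arguments takes an integer value while the parameter ranges over $(s',s]$. Each stays in the same linear piece of $[\,\cdot\,]$, so the equations at the vertices of $W$ still hold at $s'$. We have a barrier at $s'$ with a zero entry. Hence $s^*\le s'$. ∎

### B. Growth of the slopes

List the clusters as $X_1,X_2,\dots$ by nonincreasing level. Every edge $Y\to X$ goes forward in this list.

**Theorem IV.3.** For each integer $m\ge2$ there is a constant $C_m\ge1$ with the following property. Let $X_u,\dots,X_w$ be consecutive clusters with $A$ vertices in total. Let $K'$ be the largest slope of a cluster before $X_u$, or $0$ if there is none. If $m\ge3$, assume that $h_X\le2^{|X|/m}$ for each $X\in\{X_u,\dots,X_{w-1}\}$ that receives an edge from another cluster in this range. Then

$$1+K(X_w)\le C_m(1+K')\,2^{A/m}.$$

*Proof.* Let $N_i$ count the directed paths from $X_i$ to $X_w$, with $N_w=1$. Expanding (3) gives

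$$K(X_w)\le(1+K')\sum_{i=u}^w(|X_i|+2)N_i .$$

Fix $i<w$, and let $I$ be the set of clusters lying strictly inside such paths. Their total size is at most $A_i=A-|X_i|-|X_w|-(i-u)$. A path is determined by choosing one outlet at $X_i$ and one at each member of $I$. It can also be determined backwards, by choosing inlets. Therefore

$$N_i\le h_{X_i}\prod_{X\in I}h_X,\qquad N_i\le j_{X_w}\prod_{X\in I}j_X .$$

For $m\ge3$, use the first bound and the hypothesis. For $m=2$, take the geometric mean and use $j_Xh_X\le2^{j_X+h_X-2}=2^{|X|}$. In both cases,

$$N_i\le(|X_i|+2)(|X_w|+2)\,2^{A_i/m}.$$

The function $(x+2)^22^{-x/m}$ is bounded on $x\ge0$, and $\sum_{i\ge u}2^{-(i-u)/m}$ converges. The claim follows. ∎

**Corollary IV.1.** Uniformly in $s$, we have $K^*=O(2^{a/2})$. The denominators of $s^*$ and $\tau$ are $O(2^{a/2})$.

*Proof.* Take $m=2$ and $u=1$. Then let $s\downarrow s^*$ in Theorem IV.2, noting that only finitely many fractions are available. The case $s^*=1$ is trivial. ∎

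## V. Lower bounds on the gaps

We now take an irrational $s$ close to $s_0=p/q$. The *nominal value* of $\nu-ks$ is the integer $q\nu-kp$. Nominal values are additive.

### A. Thresholds above a rational number

**Theorem V.1.** If $\tau>\tau_0\ge-1$ and $\tau\in\mathcal T_a$, then

$$\tau-\tau_0>\frac1{q\,5^{\ell_0}(a+2)^D}.$$

*Proof.* Here $s^*<s_0$. By Corollary IV.1, we can choose an irrational $s=s_0-\eta\in(s^*,s_0)$ with $qK^*\eta<1$. A number $z$ with slope in $[0,K^*]$ then has nominal value $\lfloor qz\rfloor$. In particular, each cluster has a nominal level $\ell(X)\in\{0,\dots,q-1\}$, and

$$\Lambda(X)=\ell(X)/q+K(X)\eta .$$

If $Y\to X$, then $\Lambda(X)<\Lambda(Y)$, while $K(X)>K(Y)$ by (3). Hence $\ell(X)<\ell(Y)$.

Let $M_\ell$ be the maximum of $1+K(X)$ over clusters with $\ell(X)\ge\ell$, or $1$ if there are none. Then $M_q=1$. For $\ell(X)=\ell$, identity (3) gives

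$$1+K(X)\le1+|X|+(|X|+2)(M_{\ell+1}-1)\le(a+2)M_{\ell+1}.$$

Thus $M_\ell\le(a+2)^{q-\ell}$.

We can do better for $\ell<\ell_0$. The nominal values arriving at a vertex of $X$ sum to $\ell+p$, and an edge of $X$ contributes at most $\ell$. Since $2\ell<p$, no vertex has three edges in $X$. So $X$ is a path.

The third half-edge of an inner vertex of this path receives a nominal value at least $p-\ell>\ell_0$. The corresponding slope is at most $M_{\ell_0+1}-1$. The ends of the path have at most four inlets in total. Therefore

$$1+K(X)\le aM_{\ell_0+1}+4M_{\ell+1}\le(a+2)^D+4M_{\ell+1}.$$

Starting from $M_{\ell_0}\le(a+2)^D$, we obtain $1+K^*=M_0\le5^{\ell_0}(a+2)^D$.

By Theorem IV.2, $[s^*,s_0)$ contains a fraction with denominator smaller than $2M_0$. Its distance from $p/q$ exceeds $1/(2qM_0)$. Since $\tau-\tau_0=2(s_0-s^*)$, the claim follows. ∎

In particular, every positive threshold in $\mathcal T_a$ exceeds $1/(2(a+2)^2)$.

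### B. Thresholds below a rational number

**Theorem V.2.** If $-1<\tau_0<1$, then $\Delta_a^-(\tau_0)=\Omega(2^{-a/m})$.

*Proof.* For $m=2$ this follows from Corollary IV.1. Let $m\ge3$ and $Q=C_m^q2^{a/m}$. Suppose that

$$s_0<s^*<s_0+\frac1{q(2Q+1)},$$

and choose an irrational $s>s^*$ in the same interval. Group the clusters into at most $q$ *bands*, according to $\lceil q\Lambda(X)\rceil\in\{1,\dots,q\}$. If $K(X)\le Q$, this integer is the nominal level of $X$.

We prove by induction on $w$ that

$$1+K(X_w)\le C_m^r\,2^{(|X_1|+\dots+|X_w|)/m}\le Q,$$

where $r$ is the number of bands met by $X_1,\dots,X_w$.

Consider a cluster $X$ before $X_w$ that receives an edge from its own band. Take nominal values in the first identity of (3). By the induction hypothesis, that inlet cancels the left-hand side, and each other inlet contributes at most $q$. Thus $|X|s_0\le j_X-1=|X|+1-h_X$, that is,

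$$h_X-1\le|X|(1-s_0)<\frac{|X|}{m-1}.$$

It follows that $|X|\ge(h_X-1)(m-1)+1$. For integers $h_X\ge2$ and $m\ge3$, this yields

$$|X|/m\ge(2h_X-1)/3\ge\log_2h_X .$$

So $h_X\le2^{|X|/m}$, which is also true for $h_X\le1$. Theorem IV.3, applied from the first cluster in the band of $X_w$, completes the induction.

Hence $K^*\le Q$. Theorem IV.2 now gives a fraction with denominator at most $2Q+1$ that exceeds $p/q$ by less than $1/(q(2Q+1))$. This is impossible. ∎

### C. Thresholds below that of codewords

**Theorem V.3.** If $\tau<1$ and $\tau\in\mathcal T_a$, then $1-\tau\ge2/(\log_2a+7)$.

*Proof.* The network has a source, and we may assume $s^*<1$. Take an irrational $s\in(s^*,1)$.

A cluster with level $\Lambda\ge4s$ and $j\ge1$ inlets has $h\ge2j$ outlets. For $j=1$, this holds because $h=|X|+1$. For $j\ge2$, each inlet receives at least $\Lambda$, so (3) gives $(h-1)s\ge(j-1)(\Lambda-s)$. Hence $h\ge3j-2\ge2j$.

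By connectivity, some vertex of $W$ receives $1$ from a source or from outside $W$. Moreover, a vertex that receives $F$ has level at least $F-s$. It follows by induction that, as long as $1-is\ge4s$, at least $2^i$ half-edges of $W$ receive a value at least $1-is$ from a source or a higher vertex. Indeed, the half-edges found at step $i-1$ are inlets of clusters of level at least $1-is$, and we take all outlets of these clusters.

There are at most $3a$ half-edges. Thus $\lfloor1/s\rfloor-4\le\log_2(3a)$, and $1/s\le\log_2a+7$. Let $s\downarrow s^*$. ∎

## VI. Every rational number is a threshold

We assemble networks from parts with one free half-edge.

**Definition VI.1.** A *branch* is defined like a network, except that one half-edge, the *root*, is left free. The root receives a prescribed input and emits an output according to (2). The branch *holds* $(x,y)$ if, with input $x$, it has a barrier with output $y$. It *clears* if, with input $1$, its only equilibrium is $\mathbf 1$.

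A barrier for input $x$ is also one for smaller inputs. Barriers of the parts therefore combine into a barrier of the whole, provided that no part receives more than its prescribed input.

Let $0<p<q$, and let $s=s_0-\eta$ with $0\le\eta\le1/(2q^2)$. For $1\le i\le q$, put

$$\beta_i=is-\lceil is_0\rceil+1,\qquad\mu_i=\max_{l\le i}\beta_l .$$

At $\eta=0$, the $\beta_i$ are the numbers $1/q,\dots,q/q$ in the order in which a rotation by $p/q$ visits them. A positive $\eta$ lowers $\beta_i$ by $i\eta\le1/(2q)$, which preserves their positivity and their order. We have $\beta_1=s$, $\beta_q=1-q\eta$, and

$$\beta_{i+1}=\beta_i+s-\varepsilon_i,\qquad\varepsilon_i\in\{0,1\}.$$

Let $P_1$ be a vertex with a loop and a root. To obtain $P_{i+1}$, take a new vertex. Its first half-edge is the new root, and its second is joined to the root of $P_i$. The third is a source if $\varepsilon_i=1$. If $\varepsilon_i=0$, it is joined to a fresh copy of $P_l$, where $l\le i$ satisfies $\beta_l=\mu_i$. These branches do not depend on $\eta$.

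**Theorem VI.1.** The branch $P_i$ holds $(\beta_i,\mu_i-\beta_i)$. With an input larger than $\beta_i$, its output is $1$ in every equilibrium. If $\beta_i<1$, it clears.

*Proof.* For $P_1$ with input $s$, the zero vector is a barrier. With input $x>s$, each loop message satisfies $y=[y+x-s]$, so it equals $1$, and so does the output.

Now give $P_{i+1}$ the input $\beta_{i+1}$. Let $P_i$ emit $\mu_i-\beta_i$, and let the third half-edge receive $\varepsilon_i$. Then $P_i$ receives $\beta_{i+1}+\varepsilon_i-s=\beta_i$. If $\varepsilon_i=0$, the copy of $P_l$ receives $\beta_{i+1}+\mu_i-\beta_i-s=\mu_i$, and it holds $(\mu_i,0)$. We thus have a barrier, with output

$$[\mu_i-\beta_i+\varepsilon_i-s]=[\mu_i-\beta_{i+1}]=\mu_{i+1}-\beta_{i+1}.$$

Next consider an equilibrium with input $x>\beta_{i+1}$. Since $\beta_i<1$, the branch $P_i$ receives at least $[x+\varepsilon_i-s]>\beta_i$, and emits $1$. If $\varepsilon_i=0$, then $x>s$, so $P_l$ receives $1$ and emits $1$. In both cases the output is $1$. If moreover $x=1$, the attached branches receive $1$ and clear. ∎

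**Corollary VI.1.** Every rational in $[-1,1]$ is the threshold of ASs of arbitrarily large girth. Moreover, $1-2/q$ is the threshold of an AS with $O(2^q)$ VNs.

*Proof.* Cycles and networks without sources give $-1$ and $1$. For $0<p<q$, turn the root of $P_q$ into a source. This is allowed because $\varepsilon_{q-1}=0$. At $\eta=0$ the branch holds $(1,0)$, so the network is locked. For every small $\eta>0$ the branch clears. Hence $s^*=s_0$.

For $p=1$, all $\varepsilon_i$ vanish and $P_q$ has $2^q-1$ vertices. In all cases, Theorem III.2 removes loops and short cycles at the cost of a constant factor. ∎

Together with Corollary IV.1 and Theorem V.3, this proves parts 1 and 4 of Theorem II.1.

## VII. Absorbing sets that attain the bounds

### A. Branches with a prescribed output

We keep the notation of Section VI. If $\eta>0$, let $Z=P_q$ and $\mu=1-q\eta$. If $\eta=0$, let $\mu=1-1/q$, and let $Z$ be the branch $P_l$ with $\beta_l=\mu$. In both cases $Z$ holds $(\mu,0)$ and clears.

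**Theorem VII.1.** For each $r\in\{0,\dots,q-1\}$ there are a branch $B_r$ and a number $f_r\le\mu$, with $r/q\le f_r\le r/q+q\eta$, such that:

1. $B_r$ holds $(\mu-f_r,f_r)$;
2. in every equilibrium its output is at least $f_r$;
3. in every equilibrium with input at least $1-f_r$, its output is $1$;
4. it clears.

The branch is the same for all $\eta\in(0,1/(2q^2)]$.

*Proof.* Take $B_0=Z$ and $f_0=0$. For $1\le i<q$, put $\phi_i=1-\beta_i$. Then $\phi_i=r/q+i\eta\le\mu$, where $r$ runs through $1,\dots,q-1$ as $i$ does. With $\phi_0=1$ and $\varepsilon_0=0$, we have $\phi_{i+1}=\phi_i+\varepsilon_i-s$.

Let $R_0$ be a source. Form $R_{i+1}$ from a new root vertex, joined to $R_i$ and to a source if $\varepsilon_i=1$, or to $R_i$ and to a copy of $Z$ if $\varepsilon_i=0$. We show by induction that $R_{i+1}$ has the four properties with the number $\phi_{i+1}$. Conditions on what $R_0$ receives are void.

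Give $R_{i+1}$ the input $\mu-\phi_{i+1}$, and let its two attachments emit $\phi_i$ and $\varepsilon_i$. Then $R_i$ receives $[\mu-\phi_i]$, the copy of $Z$, if present, receives $\mu$, and the output is $\phi_{i+1}$. This gives property 1. Property 2 follows from the recursion for $\phi_i$.

If the input is at least $1-\phi_{i+1}$, then $R_i$ receives at least $1-\phi_i$. By property 2, the copy of $Z$ receives $1$. Both attachments emit $1$, which gives property 3. If the input is $1$, both then receive $1$ and clear. ∎

We let $B_q$ be a source, with $f_q=1$.

### B. Ladders

**Theorem VII.2.** Let $0<s_0<1$. For every $n\ge1$ there is an AS with $mn+O(1)$ VNs and $0<s^*-s_0\le2^{-n}$.

*Proof.* Put $c=2-m(1-s_0)$. This is a multiple of $1/q$, and $s_0<c\le1$ by the definition of $m$.

A *rung* is a path of $m$ vertices whose $m-2$ inner vertices have sources. Take $n$ rungs. Join their left ends in order to form one rail, and their right ends to form another. Start each rail with a copy of $B_{qc}$, built for $\eta=0$, and end it with a copy of $P_1$.

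*The ladder is not locked at $s_0$.* Consider any equilibrium. Suppose both rails bring at least $c$ to a rung, as they do at the first one. The messages crossing that rung start with a value at least $c-s_0$. They arrive with a value at least $c-s_0+(m-2)(1-s_0)=s_0$. Both rails therefore carry at least $c$ onwards.

Since $c>s_0$, both copies of $P_1$ return $1$. A rung that gets $1$ back on both rails has crossing messages equal to $[c+1-s_0]=1$, and passes $1$ backwards. So the copies of $B_{qc}$ receive $1$ and clear. Then all messages equal $1$.

*The ladder is locked at $s=s_0+\delta$*, where

$$\delta=\frac{c-s_0}{1+(2^n-1)m}\le2^{-n}. \tag{4}$$

Let $F_i=c-(2^i-1)m\delta$, so that $c=F_0>F_1>\dots>F_n=s$. Set the backward rail messages to $0$, and the forward ones after $i$ rungs to $F_i$.

The messages crossing rung $i+1$ start at $F_i-s\ge0$ and gain $1-s$ at each inner vertex. They arrive with value $F_i+s-c-m\delta\le s$. The rung thus emits $0$ backwards, and $2F_i-c-m\delta=F_{i+1}$ forwards. The copies of $B_{qc}$ are sources or hold $(0,c)$, at $s_0$ and hence at $s$. The copies of $P_1$ hold $(s,0)$. This is a barrier different from $\mathbf 1$.

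It remains to remove the loops without changing the size. The left-right symmetry pairs them. Replace each pair with two parallel edges between the two vertices concerned. By symmetry, the iterates of $\Phi_s$ from $\mathbf 0$ are unchanged. ∎

With Theorem V.2, this proves part 3 of Theorem II.1. For $\tau_0=0$ it gives nonzero thresholds of magnitude $O(2^{-a/2})$. With Corollary IV.1, this proves part 5.

### C. Cascades of trees

To match Theorem V.1 we use one large tree at each nominal level $q-1,\dots,\ell_0$. Each tree multiplies a small perturbation by at least $n$.

**Theorem VII.3.** Let $0<s_0\le1$. For every $n\ge2q^2$ there is an AS with $O(n)$ VNs and $0<s_0-s^*<n^{-D}$.

*Proof.* First let $s_0=1$, so that $D=1$. Join two vertices by three paths, each with $n$ inner vertices that have sources. Put $t=1-s$. For $t=1/(2n+1)$, the messages $0,t,\dots,nt$ along each path, in both directions, form a barrier. For $t=1/n$, every path delivers $1$ at both ends, so the only equilibrium is $\mathbf 1$.

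Now let $p<q$. By Theorem III.2 it is enough to construct a network.

*Construction.* For $\ell_0\le\ell\le q-1$, *stage* $\ell$ is a tree whose half-edges have integer labels in $[0,q]$, subject to two rules:

- the three labels at each vertex sum to $\ell+p$;
- the two labels of each edge sum to $\ell$.

A label $u$ means that the half-edge is intended to receive about $u/q$.

Take $n$ vertices with labels $(\ell+1,u,u')$, where $u+u'=p-1$. Their first half-edges are the *entries*. If $\ell>\ell_0$, also take $n$ vertices with labels $(\ell,u,u')$, where $u+u'=p$. In both cases we can choose $u,u'\in[0,\ell]$, because $p-1\le2\ell_0$.

A free half-edge with label $u\in[0,\ell]$ can be extended to one with label $u\pm1\in[0,\ell]$. To do so, attach a vertex with labels $(\ell-u,\,u\pm1,\,p\mp1)$ by its first half-edge. At most $q$ such vertices turn any label in $[0,\ell]$ into any other.

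Use these extensions to link the chosen vertices in a row, through their second and third half-edges. Extend both ends of the row to label $0$. If $\ell>\ell_0$, also extend to label $0$ the first half-edge of each vertex of the second kind. These $n$ half-edges are the *exits*.

Join the exits of stage $\ell+1$ to the entries of stage $\ell$, one to one. Close every remaining half-edge, of label $r$, with a copy of $B_r$ built for $\eta>0$. In particular, the entries of stage $q-1$ become sources. Each vertex of stage $\ell$ has at most one label above $\ell$, hence at most one source. The network has $O(n)$ vertices.

*The network is locked for small $\eta>0$.* Let each $B_r$ emit $f_r$, and let each exit receive $0$. Starting from stage $q-1$, solve (2) in each tree without clipping. By the two rules, a half-edge of stage $\ell$ with label $u$ emits $(\ell-u)/q$, plus a nonnegative term that tends to $0$ with $\eta$.

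For small $\eta$, the messages on tree edges and those emitted by exits lie in $[0,1)$. The values emitted by entries are negative, so they are clipped to $0$, as assumed. A branch $B_r$ with $r<q$ receives at most $(q-1-r)/q+o(1)$. This is smaller than $\mu-f_r=(q-r)/q-o(1)$. We have a barrier different from $\mathbf 1$, so $s^*<s_0$.

*The network is not locked for $\eta=n^{-D}$.* Consider any equilibrium. The *surplus* of a half-edge with label $u$ is the value it receives, minus $u/q$. Exits and half-edges closed by a $B_r$ have nonnegative surplus. At a vertex of stage $\ell$, the half-edge with label $u$ emits

$$\bigl[(\ell-u)/q+g'+g''+\eta\bigr], \tag{5}$$

where $g',g''$ are the surpluses of the other two. If $u\le\ell$ and $g',g''\ge0$, this is at least

$$(\ell-u)/q+\min(1-\ell/q,\;g'+g''+\eta).$$

By induction within each tree, starting from stage $q-1$, all surpluses are nonnegative.

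The same induction gives a quantitative bound. If all entries of stage $\ell$ have surplus at least $g$, then its exits and the ends of its row emit at least

$$\ell/q+\min\bigl(1-\ell/q,\;n(g+\eta)\bigr).$$

For $\ell>\ell_0$ we have $n^{q-\ell}\eta\le1/n\le1/q$, so the exits of stage $\ell$ emit at least $\ell/q+n^{q-\ell}\eta$. Since $n^D\eta=1$, the ends of the row of stage $\ell_0$ emit $1$. The copies of $B_0$ attached there return $1$.

We now follow this signal backwards. Call a half-edge of stage $\ell$ *strong* if its surplus is at least $1-\ell/q$. The ends of the last row are strong. If one half-edge of a vertex is strong, then by (5) each other half-edge, of label $u$, emits at least $1-u/q$. This has the following effects:

- along a tree edge, the receiving half-edge is strong;
- through an entry, the receiving exit of stage $\ell+1$ is strong;
- an attached $B_u$ receives at least $1-f_u$, and returns $1$;
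- an exit emits $1$.

Hence every $B_r$ emits $1$, and every exit is strong. Each stage with exits has at least two of them, so every exit also emits $1$.

Stage $\ell_0$ is now a tree that receives only ones, so all its messages equal $1$. The same follows in turn for stages $\ell_0+1,\dots,q-1$. Finally every $B_r$ receives $1$ and clears. Thus $s^*>s_0-n^{-D}$. ∎

With Theorem V.1, this proves part 2 of Theorem II.1. A constraint on the girth preserves all lower bounds on the gaps and the upper bound on denominators. By Theorem III.2, it enlarges the constructions only by a constant factor. The proof of Theorem II.1 is complete.

## VIII. Additional properties

### A. Word length

As in [6], clip the extrinsic messages at $\pm1$ and the channel LLRs at $\pm L_{ch}$, with $0<L_{ch}\le1$. Call an AS *deactivated* if no admissible channel vector has a bad equilibrium.

**Corollary VIII.1.** All ASs with negative threshold and at most $a$ VNs are deactivated iff $L_{ch}<\Delta_a^-(0)=\Theta(2^{-a/2})$. The order is the same if 4-cycles of the Tanner graph are excluded.

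*Proof.* By Theorem III.1, an AS is deactivated iff $\tau<-L_{ch}$. The first claim follows from Theorem II.1.

For $s_0=1/2$, the ladder has $m=2$ and $c=1$, and its rails start at sources. Replace its two copies of $P_1$ with a single $K_4$ minus an edge, attaching the rails to the two nonadjacent vertices. The result is a simple graph with $2n+4$ vertices.

If the rails deliver $s$, zero messages form a barrier in this cap. If they deliver $1$ and $s=1/2$, all messages inside the cap are at least $1/2$. Those sent into it by the two attachment vertices are then $1$, and so are all the others, including its outputs. The proof of Theorem VII.2 therefore applies, and (4) gives $-1/(2^{n+1}-1)\le\tau<0$. ∎

With a fixed channel quantizer, and the same uniform step for extrinsic messages, $a/2+O(1)$ message bits are thus necessary and sufficient. The case $n=19$ is the example with 42 VNs in the Introduction.

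### B. Exact computation

Exponentially large denominators do not prevent an exact evaluation.

**Theorem VIII.1.** The threshold of an AS can be computed exactly in time polynomial in $a$.

*Proof.* By Corollary IV.1, $O(a)$ bisection steps and a continued fraction expansion determine $s^*$. It remains to compute $\mathbf d^s$ for a dyadic $s$ with $O(a)$ bits. We accelerate cycles in the manner of [9], [10].

Start from $\mathbf d=\mathbf 0$. If the unsaturated entries contain a message cycle, raise all its entries by $\delta=\min(1-d_e)$, the minimum being over that cycle. Otherwise replace $\mathbf d$ with $\Phi_s(\mathbf d)$. Stop when nothing changes.

Both steps preserve $\mathbf d\le\Phi_s(\mathbf d)$ and $\mathbf d\le\mathbf d^s$. For the second step this is monotonicity. For the first, the argument of each entry $d_e$ on the cycle is at least $d_e$, and it rises by at least $\delta$. Moreover, Theorem III.1 gives an entry on the cycle with $d^s_e=1\ge d_e+\delta$. The inequality $d^s_e\ge d_e+\delta$ then passes from each entry of the cycle to the next.

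There are at most $3a$ entries, and each changes status (zero, unsaturated, one) at most twice. Every acceleration changes a status. While no status changes, the unsaturated entries depend on each other acyclically, and settle within $3a$ steps. The procedure thus stops after $O(a^2)$ steps on numbers with $O(a)$ bits. It stops at an equilibrium below $\mathbf d^s$, which must be $\mathbf d^s$. ∎

## IX. Conclusions

For elementary ASs with VNs of degree three, we have determined the set of thresholds in the model of [6], and the order of the gaps around each of its points. Every rational in $[-1,1]$ occurs. Around each interior rational, larger thresholds stay polynomially far away, while smaller ones come exponentially close. Both rates follow from the decomposition of the least equilibrium into trees of constant a posteriori LLR.

These results range over all AS topologies, and a particular code may avoid the extremal ones. We have not determined the smallest AS with a prescribed threshold, the exact exponential rates at large girth, or the analogous statements for other VN degrees.

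## References

[1] T. Richardson, "Error floors of LDPC codes," in *Proc. 41st Allerton Conf.*, 2003, pp. 1426–1435.

[2] L. Dolecek, Z. Zhang, V. Anantharam, M. Wainwright, and B. Nikolic, "Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 181–201, 2010.

[3] C. Schlegel and S. Zhang, "On the dynamics of the error floor behavior in (regular) LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, pp. 3248–3264, 2010.

[4] S. Kudekar, T. Richardson, and A. Iyengar, "The effect of saturation on belief propagation decoding of LDPC codes," arXiv:1403.3678, 2014.

[5] H. Hatami, D. G. M. Mitchell, D. J. Costello, and T. E. Fuja, "Performance bounds and estimates for quantized LDPC decoders," arXiv:1911.02762, 2019.

[6] A. Tomasoni, S. Bellini, and M. Ferrari, "Thresholds of absorbing sets in Low-Density-Parity-Check codes," arXiv:1401.8168, 2014.

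[7] M. Ferrari, A. Tomasoni, and S. Bellini, "Analysis of practical LDPC decoders in Tanner graphs with absorbing sets," in *Proc. IEEE Inf. Theory Workshop*, 2017, doi:10.1109/ITW.2017.8277973.

[8] M. Ferrari, A. Tomasoni, L. Barletta, and S. Bellini, "Absorbing sets of generalized LDPC codes," in *Proc. Int. Zurich Seminar*, 2018.

[9] Z. Su and D. Wagner, "A class of polynomially solvable range constraints for interval analysis without widenings and narrowings," in *Proc. TACAS*, 2004.

[10] J. Leroux and G. Sutre, "Accelerated data-flow analysis," in *Proc. Static Analysis Symp.*, 2007; arXiv:0812.2011.
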